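\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\mb}{\mathbf}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\prox}{prox}

\title{Sufficient Factor Broadcasting without Reconstruction:\\
A Protocol and a Lower Bound for Exact Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient Factor Broadcasting (SFB) trains a $J\times D$ parameter matrix on $P$ workers, each of which broadcasts the factors of $K$ rank-one updates per iteration. This saves communication, but every worker has to multiply out all the factors. We ask whether a worker can instead keep an implicit copy of the model, required only to multiply the worker's next sample. For synchronous execution, the answer depends on the regularizer. If the proximal operator rescales columns and $PK\le\min(J,D)$, a simple protocol removes the $P$-fold overhead and keeps the order of SFB's communication. Our main result is a lower bound for entrywise, non-algebraic operators, such as those of the entropy and log-cosh regularizers. It holds in exact real arithmetic with exponential-type functions, when the factors and the sample have densities. For these two regularizers, a worker that receives at most $JD/4$ numbers needs, for \emph{one} matrix-vector product with the updated model, a constant fraction of the multiplicative complexity of the \emph{entire} product of the other workers' factors. Messages, storage and preprocessing are unrestricted. For the logistic dual map and $2\le(P-1)K\le\min(J,D)/4$, alternating between SFB and full-matrix synchronization is optimal up to constants in this model. The proof uses the Ax--Schanuel theorem to find the product of the factors among the worker's intermediate values.
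\end{abstract}

\section{Introduction}

Multi-output regression, multiclass classification, metric learning and sparse coding all fit a matrix $\mb W\in\RR^{J\times D}$ that acts on each sample $\mb a$ through the product $\mb W\mb a$. The update due to one sample is then an outer product $\mb u\mb v^\top$. Xie et al.\ \cite{xie} call $\mb u$ and $\mb v$ \emph{sufficient factors} (SFs). In their Sufficient Factor Broadcasting (SFB) model, $P$ workers exchange SFs, and each worker maintains its own copy of $\mb W$. With minibatches of size $K$, a worker receives $O(PK(J+D))$ numbers per iteration. Under full matrix synchronization (FMS) it receives $JD$.

The saving has a price. Every SFB worker reconstructs the updates of all the others, so the total update time rises from $O(PKJD)$ to $O(P^2KJD)$. Xie et al.\ describe this as a tradeoff and find the extra time small on 12 machines. It does limit scaling: each machine spends $\Theta(JD)$ operations on every dense sample processed anywhere in the cluster.

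It is not obvious that the price has to be paid. A worker has no use for the individual entries of $\mb W$. It only needs the \emph{forward pass} $\mb W\mb a$ for its own samples, and any data structure that supports this operation locally will do. We call such a data structure a \emph{replica}. Since a replica outputs only $J$ numbers per sample, hardness results for computing an explicit matrix do not apply to it.

In this paper, we identify one family of regularizers for which reconstruction can be avoided and one for which it cannot. Both results concern synchronous execution and exact iterates. When the proximal operator rescales columns, as it does in all four experiments of \cite{xie}, and $PK\le\min(J,D)$, the communication of SFB and the update time of FMS can be attained together (Theorem~\ref{thm:upper}).

Our main result (Theorem~\ref{thm:lower}) concerns operators that apply a non-algebraic function to each entry. We work in real arithmetic with exponential-type functions, and we assume that the factors and the next sample have densities. We show that every replica either receives a constant fraction of $JD$ numbers or performs, up to a constant, as many nonlinear operations as the best algorithm for multiplying out the factors. The constants depend only on the entrywise function. The messages may be arbitrary functions of the model and the factors, all work done in earlier iterations is free, and a single forward pass is requested. The bound is stated in terms of the complexity of rectangular matrix multiplication, so SFB matches it whatever that complexity turns out to be.

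\section{Replicas of Matrix-Parametrized Models}
\label{sec:setting}

We consider the problem studied in \cite{xie},
\[
\textbf{(P)}\qquad \min_{\mb W}\ \frac1N\sum_{i=1}^N f_i(\mb W\mb a_i)+h(\mb W).
\]
Proximal stochastic gradient descent (SGD) adds $PK$ outer products to $\mb W$ and then applies $\prox_{\eta h}$. Stochastic dual coordinate ascent (SDCA) adds them to an auxiliary matrix and obtains $\mb W$ from it by the dual map $\nabla h^*$. We absorb signs and step sizes into the SFs. From the viewpoint of one worker, the new model is in both cases
\begin{equation}\label{eq:update}
\mb W^{+}=\varphi(\mb Z+\mb U\mb V^\top),\qquad
\mb U\in\RR^{J\times r},\quad \mb V\in\RR^{D\times r},\quad r=(P-1)K .
\end{equation}
Here $\varphi$ is the proximal operator or the dual map, $\mb Z$ is the previous state plus the worker's own update, and $\mb U,\mb V$ hold the SFs of the other workers.

\medskip\noindent\textbf{Column-rescaling operators:}
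These multiply column $j$ by a scalar $\gamma_j$ that is computed from that column in $O(J)$ operations. They arise from $h=0$, the squared $\ell_2$ norm, the group Lasso on columns, and the column-norm constraints of sparse coding.

\medskip\noindent\textbf{Entrywise operators:}
If $h(\mb W)=\sum_{ij}h_0(W_{ij})$, then $\varphi$ applies one scalar function, also written $\varphi$, to every entry. We use three examples.
\begin{itemize}
\item For the entropy $h_0(w)=w\log w$, the proximal operator solves $t=\varphi+\eta(1+\log\varphi)$.
\item For the smoothed $\ell_1$ penalty $h_0(w)=\log\cosh w$, it solves $t=\varphi+\eta\tanh\varphi$.
\item For the binary entropy $h_0(w)=w\log w+(1-w)\log(1-w)$, the dual map is the logistic function $\varphi(t)=e^t/(1+e^t)$.
\end{itemize}

\section{Deferred Sufficient Factor Broadcasting}
\label{sec:deferred}

We first give a protocol for column-rescaling operators. It is written for proximal SGD. For SDCA with the squared $\ell_2$ norm, $\mb W$ is a fixed multiple of the auxiliary matrix, and we run the protocol with all $\gamma_j=1$.

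Let $n=\min(J,D)\ge PK$ and $\tau=\lfloor n/(PK)\rfloor$. Divide the columns evenly among the $P$ workers. Each worker stores the columns that it \emph{owns} explicitly. Separately, divide the columns evenly into $\tau$ groups. Every worker also keeps a snapshot $\widehat{\mb W}$, a diagonal matrix $\Gamma$ and a list of SF pairs, such that
\begin{equation}\label{eq:invariant}
\mb W=\widehat{\mb W}\Gamma+\sum_l\mb u_l\mb v_l^\top .
\end{equation}
Initially $\widehat{\mb W}=\mb W$, $\Gamma=\mb I$ and the list is empty. Iteration $c$ has three stages.

\medskip\noindent\textbf{Broadcast:}
Each worker computes its $K$ pairs, using \eqref{eq:invariant} for products with $\mb W$, and broadcasts them. All $PK$ pairs are appended to every list. Each owner applies them to its own columns.

\medskip\noindent\textbf{Rescale:}
The owner of column $j$ computes, applies and broadcasts $\gamma_j$. Every worker multiplies $\Gamma_{jj}$ and the $j$th entry of each listed $\mb v_l$ by $\gamma_j$.

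\medskip\noindent\textbf{Refresh:}
The owners broadcast the columns of group $c\bmod\tau$. For each such column $j$, every worker overwrites column $j$ of $\widehat{\mb W}$, sets $\Gamma_{jj}=1$, and sets the $j$th entry of each listed $\mb v_l$ to zero. Pairs that have been through $\tau$ refreshes are discarded.

\section{Cost Analysis and Theory}
\label{sec:theory}

Table~\ref{tab:cost} places our results beside the costs given in \cite{xie}. We write $L=L(J,r,D)$ for the \emph{multiplicative complexity} of $\mb X\mb Y^\top$, where $\mb X\in\RR^{J\times r}$ and $\mb Y\in\RR^{D\times r}$. This is the least number of products of two linear forms in $(\mb X,\mb Y)$ whose span contains every entry of $\mb X\mb Y^\top$. It satisfies $JD\le L\le rJD$, and it is within a factor of two of the tensor rank of matrix multiplication \cite{bcs}.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
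\hline
\textbf{Protocol} & Operator & Numbers received & Operations\\
\hline\hline
FMS & either family & $O(PJD)$ & $O(PKJD)$\\
SFB & either family & $O(P^2K(J+D))$ & $O(P^2KJD)$\\
SFB, best multiplication algorithm & either family & $O(P^2K(J+D))$ & $O(PL)$ nonlinear\\
\hline
Deferred SFB (Theorem~\ref{thm:upper}) & column-rescaling & $O(P^2K(J+D))$ & $O(PKJD)$\\
Any replicas (Theorem~\ref{thm:lower}) & entrywise examples & at most $PJD/4$ & $\ge PL/48$ nonlinear\\
\hline
\end{tabular}
\caption{Cost of one update and one forward pass per worker, summed over the workers, for $PK\le\min(J,D)$. The last row holds under Assumption~\ref{ass}.}
\label{tab:cost}
\end{table}

\medskip\noindent\textbf{Cost Analysis:}
The deferred protocol needs only the schoolbook multiplication algorithm.

\begin{thm}\label{thm:upper}
Let $\varphi$ be column-rescaling and let $PK\le\min(J,D)$. Deferred SFB produces the same iterates as synchronous SFB. In every iteration, each worker receives at most $6PK(J+D)$ numbers and spends $O(KJD)$ operations on the update. It stores $O(JD)$ numbers, and it can multiply any vector by $\mb W$ or $\mb W^\top$ locally in $O(JD)$ operations.
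\end{thm}

\begin{proof}
Each stage preserves \eqref{eq:invariant}. After $\tau$ refreshes a pair has $\mb v_l=0$, so discarding it is harmless and the list never has more than $\tau PK\le n$ pairs. Storage, rescaling, refreshing and a product with \eqref{eq:invariant} therefore each cost $O(JD+n(J+D))=O(JD)$. Updating the owned columns costs $O(PKJ\lceil D/P\rceil)=O(KJD)$. A worker receives at most $PK(J+D)+D+J\lceil D/\tau\rceil$ numbers. Since $n/(2PK)\le\tau\le D$, the last term is at most $4PK\max(J,D)$.
\end{proof}

\noindent\textbf{Model of Computation:}
A \emph{gate} is a real analytic function $\psi$ on an open interval, of one of two kinds. It is \emph{algebraic} if it is algebraic over $\RR(t)$. It is \emph{exponential} if there is a nonconstant analytic function $\lambda$ on the same interval, called its \emph{exponent}, such that each of the fields
\[
\RR\big(t,\psi(t)\big)\qquad\text{and}\qquad\RR\big(\lambda(t),e^{\lambda(t)}\big)
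\]
consists of functions that are algebraic over the other. Reciprocals and roots are algebraic gates. The functions $\exp$, $\log$ and $\tanh$ are exponential gates. So are the three examples of Section~\ref{sec:setting}, with exponents $\log\varphi$, $\varphi$ and $t$ respectively. An exponential gate is never algebraic, because the second field has transcendence degree two.

A \emph{program} with $S$ steps computes values $w_1,\dots,w_S$. Each step is a product $w_s=\ell_s\tilde\ell_s$ or a gate $w_s=\psi_s(\ell_s)$. Here $\ell_s$ and $\tilde\ell_s$ are affine functions of the inputs and the earlier values, with arbitrary real coefficients, and so are the outputs. Thus additions and multiplications by constants are free, and $S$ is at most the total number of operations.

Fix a worker and an iteration. The \emph{past} consists of all earlier iterations, the worker's own SFs in this iteration, and the random seeds of the protocol.

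\begin{assum}\label{ass}
(1) The entrywise function $\varphi$ is not algebraic, and it is computed on all of $\RR$ by one program with $k$ exponential gates.
(2) We have $r\ge2$, and $(\mb U,\mb V)$ has a density given the past.
(3) The real numbers that the worker receives in the iteration form a vector $\mb z\in\RR^Q$, where $Q$ may be random. The worker's next sample $\mb a\in\RR^D$ has a density given the past, $(\mb U,\mb V)$ and $\mb z$.
(4) The past determines $\mb Z$ and a countable family of programs. The worker runs one of them, selected in any way, on the input $(\mb z,\mb a)$.
\end{assum}

Part (2) holds, for $r\ge2$, for the loss $\frac12\|\mb W\mb a-\mb b\|^2$ with fresh samples $(\mb a,\mb b)$ that have a density, because each sample is then a smooth function of its SF pair. Part (3) says that the forward pass is local, so the messages are not tailored to the next sample. Otherwise the messages are arbitrary. They may be discontinuous, costly to compute, and sent over any topology in any number of rounds. Part (4) lets the worker store any function of the past at no cost, as constants of its programs. It also allows branching, rounding to integers, table lookup, and finitely many free message bits, since these only select a program. The count $S$ covers the update of the replica and the forward pass together.

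\begin{thm}\label{thm:lower}
Under Assumption~\ref{ass}, the following holds with probability one. If the worker's output is exactly $\varphi(\mb Z+\mb U\mb V^\top)\,\mb a$ and its program has $S$ steps, then:
\begin{itemize}
\item the program has at least $JD-Q$ exponential gates, and $S\ge JD/2$;
\item $\displaystyle S\ \ge\ \frac1{24k}\Big(1-\frac{(k+1)Q}{JD}\Big)\,L(J,r,D)$;
\item if $\varphi$ is an exponential gate with exponent $\lambda(t)=t$, as the logistic function is, then
\[
S\ \ge\ \frac18\Big(1-\frac{Q}{JD}\Big)\,L(J,r,D).
\]
\end{itemize}
\end{thm}

In words, a worker that receives much less than the full matrix must do the work of reconstructing the update, even though it never has to output that update. For the three examples we have $k=1$, so $Q\le JD/4$ forces $S\ge L/48$. Summing the second bound over the workers gives the last row of Table~\ref{tab:cost}. The proof is in Appendix~\ref{app}.

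\medskip\noindent\textbf{Tightness:}
SFB receives $r(J+D)$ numbers. With the best multiplication algorithm it uses $O(L)$ steps, since $L\ge JD$ and $K\le r$. Hence, for the three examples, raising the communication budget from $r(J+D)$ all the way to $JD/4$ saves at most a constant factor in steps.

For the logistic dual map we also obtain the rest of the tradeoff. Let $2\le r\le\min(J,D)/4$ and $0\le\delta\le1/2$. With an average budget of $(1-\delta)JD$ numbers per iteration, the least average number of steps for an update and one forward pass is
\[
\Theta\big(JD+\delta L\big).
\]
The lower bound is the average of the first and third claims. For the upper bound, use SFB in a fraction $2\delta$ of the iterations, and send the full auxiliary matrix in the others.

To compare the two theorems, take $J=D=n$ large, $K=1$, $P=\lfloor n/100\rfloor$, and a budget of $n^2/4$ numbers per worker. With the group Lasso, an update and a forward pass cost $O(n^2)$ operations per worker. With the log-cosh penalty they cost $\Omega(n^{\omega})$, where $\omega$ is the exponent of matrix multiplication, because $L(r,r,r)\ge r^\omega/2$ \cite{bcs}. This gap is polynomial if $\omega>2$, which we do not prove.

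\section{Related Works and Discussion}

On the systems side, Project Adam \cite{adam} sends SFs to a server and receives full matrices in return. Poseidon \cite{poseidon} chooses between SFB and a parameter server for each layer according to communication cost. Neither these works nor \cite{xie} prove a lower bound on the cost of reconstruction. Deferred SFB combines known devices: storing the model as a list of SFs, which \cite{xie} proposes as future work; buffering low-rank updates between rebuilds \cite{sankowski}; storing scale factors separately \cite{pegasos}; and dividing a matrix among owners \cite{trick}.

On the theory side, Abelson \cite{abelson} bounds the number of real-valued messages by differentiating a protocol. Communication bounds for matrix multiplication such as \cite{itt} assume the schoolbook products. Extracting a multiplication algorithm from the quadratic part of a computation is due to Strassen \cite{strassen}. Hardness at the level of matrix multiplication is known for polynomials that vanish on low-rank matrices \cite{andrews}, for verifying real matrix products \cite{chen}, and for transformers computed with $\exp$ and $\log$ gates \cite{saha}. In those problems the algorithm receives no advice about its input. Advice is allowed in lower bounds for succinct data structures \cite{gal}, including those for matrix-vector products \cite{ckl}. These count memory probes over finite domains, so they cannot exceed the size of the matrix.

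Counting non-rational operations by function-theoretic arguments goes back to Shamos and Yuval \cite{shamos} and Pippenger \cite{pippenger}. That algebraic relations among exponentials force linear relations among exponents is the content of Ax's theorem \cite{ax} and of Risch's structure theorem \cite{risch}. Lemma~\ref{lem:span} uses a standard degeneration to Borel-fixed subspaces, which also appears in border rank lower bounds \cite{lm}.

To our knowledge, Theorem~\ref{thm:lower} is the first result to show that one matrix-vector query is as hard as matrix multiplication when the advice may have length proportional to the size of the matrix. Our argument departs from the usual reductions in two ways. (1) Those reductions would recover the matrix by repeating the query. Here $D$ repetitions give at best $S\ge L/D$, which is no more than $rJ$. We differentiate a single query instead. This is expensive in arithmetic, but it creates no new transcendental quantities. (2) We read the product of the factors from the exponents of the gates, whereas those reductions read it from the output.

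Several cases remain open. The lower bound relies on exactness and does not cover approximate forward passes. It needs SFs with a density, which excludes the multiclass logistic loss. It also does not apply to model parallelism, where a worker sends its sample away before the forward pass. Finally, neither theorem covers the $\ell_1$ norm or the trace norm. For $\ell_1$ a different cost measure is needed. Free bits can describe the pattern of soft thresholding, and for a known mask $\Sigma$ the identity $(\Sigma\circ\mb U\mb V^\top)\mb a=\sum_l\mb u_l\circ\Sigma(\mb v_l\circ\mb a)$ uses only $r(J+D)$ nonlinear steps, where $\circ$ is the entrywise product. In particular, part (1) of Assumption~\ref{ass} cannot be weakened to nonlinearity of $\varphi$.

\appendix
\section{Proof of the Lower Bound}
\label{app}

Write $m=JD$. All analytic functions are real analytic. We need three lemmas. The first replaces arbitrary messages by analytic ones.

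\begin{lem}\label{lem:section}
Let $H(x,\mb z)$ be an analytic map on an open subset of $\RR^d\times\RR^Q$. Suppose that the set of $x$ for which $H(x,\mb z)=0$ has a solution is not null. Then there is an analytic map $E$ on an open ball in $\RR^d$ such that $H(x,E(x))=0$ on the ball.
\end{lem}

\begin{proof}
We show by induction on dimension that the zero set of an analytic map on an analytic manifold is a countable union of analytic submanifolds. Dimension zero is trivial. Work in one of countably many connected charts. If the map vanishes identically there, we are done. Otherwise some component has finite order of vanishing at every point. Each zero then lies on a hypersurface $\{g=0,\ \nabla g\ne0\}$, where $g$ is that component or one of its countably many partial derivatives. Apply the induction hypothesis on these hypersurfaces.

Hence some submanifold contained in $\{H=0\}$ has a projection to $\RR^d$ that is not null. By Sard's theorem, this projection is a submersion at some point. A local analytic section at that point gives $E$.
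\end{proof}

Let $\cM$ be the field of fractions of the analytic functions on a ball with coordinates $x\in\RR^d$. For a subfield containing $\RR(x)$, write $\td$ for its transcendence degree over $\RR(x)$. We use the following case of Ax's theorem \cite[Theorem 3]{ax}. If analytic functions $y_1,\dots,y_q$ on the ball are linearly independent over $\QQ$ modulo constants, and their Jacobian has rank $\rho$ over $\cM$, then $\RR(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least $q+\rho$ over $\RR$.

\begin{lem}\label{lem:ax}
For such functions, $\td\RR(x,y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})\ge q$.
\end{lem}

\begin{proof}
Choose $d-\rho$ coordinates whose gradients, together with those of the $y_i$, span $\cM^d$. If a function is algebraic over a subfield, its gradient lies in the span of the gradients of the generators of that subfield. Adjoining the chosen coordinates one at a time therefore raises the transcendence degree over $\RR$ by one each time, to at least $q+d$. The field $\RR(x)$ accounts for $d$ of this.
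\end{proof}

For a subspace $\cB\subseteq\RR^{J\times D}$, let $L(\cB)$ be the least number of products of two linear forms whose span contains $\langle\mb B,\mb X\mb Y^\top\rangle$ for every $\mb B\in\cB$. Thus $L=L(\RR^{J\times D})$.

\begin{lem}\label{lem:span}
$L(\cB)\ge\dfrac{\dim\cB}{8m}\,L$.
\end{lem}

\begin{proof}
Call $\mb A\cB\mb A'$, for invertible $\mb A$ and $\mb A'$, a \emph{translate} of $\cB$. A linear change of variables shows that translates have equal complexity. Also $L(\cB+\cC)\le L(\cB)+L(\cC)$. Let $\delta=\dim\cB/m>0$. It suffices to span $\RR^{J\times D}$ by at most $8/\delta$ translates.

Let $\cB'$ be obtained from $\cB$ by independent, uniformly random signed permutations of the rows and of the columns. Write $\Pi$ for orthogonal projections. In $\mathbb E\,\Pi_{\cB'^\perp}$, the signs cancel the off-diagonal entries and the permutations equalize the diagonal ones, so this expectation is $(1-\delta)\mb I$. For any subspace $\cC$,
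\[
\mathbb E\dim(\cC+\cB')^\perp\le\mathbb E\operatorname{tr}\big(\Pi_{\cC^\perp}\Pi_{\cB'^\perp}\big)=(1-\delta)\dim\cC^\perp .
\]
Hence some sum $\cC$ of $q=\lfloor2/\delta\rfloor$ translates has codimension at most $(1-\delta)^qm\le m/4$. The last inequality holds because $q\ge2$ when $\delta\ge1/2$, and $q\delta>3/2$ otherwise.

It remains to span the space by four translates of $\cC$. Let $\mathcal O$ be the closure, in the Grassmannian, of the set of translates of $\cC$. It is closed under translation. Multiply entry $(i,j)$ by $\theta^{iD+j}$ and let $\theta\to\infty$. The weights are distinct, so an echelon basis shows that the limit is a coordinate subspace. Among the coordinate subspaces in $\mathcal O$, choose one whose set $T$ of cells minimizes $\sum_{(i,j)\in T}(i+j)$.

For $i\ge2$, add $\theta$ times row $i$ to row $i-1$ and let $\theta\to\infty$. The limit is the coordinate subspace in which each cell $(i,j)\in T$ with $(i-1,j)\notin T$ has moved to $(i-1,j)$. By minimality there is no such cell. The same holds for columns, so $T$ is closed under decreasing either index. It follows that $T$ contains $(\lceil J/2\rceil,\lceil D/2\rceil)$, since otherwise it would miss at least $(\lfloor J/2\rfloor+1)(\lfloor D/2\rfloor+1)>m/4$ cells.

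This coordinate subspace therefore spans $\RR^{J\times D}$ together with its three images under reversing the rows, the columns, or both. That is an open condition in the Grassmannian, so some translate of $\cC$ satisfies it as well.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Condition on the past. Write $x=(\mb U,\mb V)$, $t_{ij}(x)=(\mb Z+\mb U\mb V^\top)_{ij}$ and $W^+_{ij}(x)=\varphi(t_{ij}(x))$.

\medskip\noindent\textbf{Step 1: Reduction to an analytic identity.}
The output $G(\mb z,\mb a)$ of a program is analytic on its domain, which is open. For each program in the family and each $\mb a_0\in\QQ^D$, consider the set of $x$ for which $\partial_{\mb a}G(\mb z,\mb a_0)=\mb W^+(x)$ has a solution $\mb z$. Call the program \emph{useful} if this set is not null for some $\mb a_0$. Almost surely, $x$ avoids all of these countably many sets that are null.

Given $x$ and $\mb z$, each program has an agreement set $\{\mb a:G(\mb z,\mb a)=\mb W^+(x)\mb a\}$. Almost surely, $\mb a$ avoids all the agreement sets that are null. So if the output is correct, the agreement set of the program used has positive measure. By analyticity it contains an open set, and hence a neighbourhood of a rational point $\mb a_0$. Differentiating at $\mb a_0$ shows that the program is useful.

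It now suffices to prove the bounds for a useful program. By Lemma~\ref{lem:section}, there is an analytic map $E$ on a ball such that
\begin{equation}\label{eq:identity}
\partial_{\mb a}G(E(x),\mb a_0)=\mb W^+(x).
\end{equation}
From here on we fix $\mb a=\mb a_0$, so that the values of the program are functions of $\mb z$. A bar denotes composition with $E$, which turns a function of $\mb z$ into an element of $\cM$.

\medskip\noindent\textbf{Step 2: The field of the worker.}
Let $\cK_s$ be the field of elements of $\cM$ that are algebraic over $\RR(x,E,\bar w_1,\dots,\bar w_s)$, and let $\cK=\cK_S$. For an exponential gate at step $s$ with exponent $\lambda_s$, put $y_s=\lambda_s(\ell_s)$. Let $\Lambda$ be the $\QQ$-span of the $\bar y_s$ modulo constants.

If $\bar\ell_s$ is nonconstant, substituting it for $t$ is an embedding of fields and preserves algebraic dependence. If $\bar\ell_s$ is constant, so is every function of it. In both cases, for an exponential gate, $\bar y_s$ and $e^{\bar y_s}$ lie in $\cK_s$, and $\bar w_s$ is algebraic over $\RR(\bar y_s,e^{\bar y_s})$.

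We have $\td\cK_0\le Q$. Products and algebraic gates leave the field unchanged. An exponential gate raises $\td$ by at most one. It too leaves the field unchanged if $\bar y_s$ is a constant plus a rational combination of the earlier exponents, because then $\bar y_s$ and $e^{\bar y_s}$ already lie in $\cK_{s-1}$. Therefore
\begin{equation}\label{eq:tdK}
\td\cK\le Q+\dim\Lambda .
\end{equation}

For any gate $\psi$, the derivative $\psi'$ is algebraic over $\RR(t,\psi)$. This is clear for an algebraic gate. For an exponential gate, the derivation $d/d\lambda=(1/\lambda')\,d/dt$ preserves $\RR(\lambda,e^\lambda)$, and hence preserves algebraicity over that field, and $\psi'=(d\psi/d\lambda)/(dt/d\lambda)$.

By the chain rule, the entries on the left of \eqref{eq:identity} are real polynomials in at most $2S$ functions: $\ell_s$ and $\tilde\ell_s$ for each product, and $\psi_s'(\ell_s)$ for each gate, all composed with $E$. These functions lie in $\cK$. Thus
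\begin{equation}\label{eq:inK}
W^+_{ij}\in\cK\qquad\text{for all }i,j .
\end{equation}

\medskip\noindent\textbf{Step 3: The field of the model.}
Apply the argument for \eqref{eq:tdK} to the program that computes $\varphi$, with base field $\RR(t)$. It gives analytic functions $\mu_1,\dots,\mu_{k'}$ on $\RR$, where $k'\le k$, that are $\QQ$-independent modulo constants, such that
\[
F=\RR\big(t,\varphi,\mu_1,\dots,\mu_{k'},e^{\mu_1},\dots,e^{\mu_{k'}}\big)
\]
has transcendence degree at most $k'$ over $\RR(t)$. Since $\varphi$ is not algebraic, $k'\ge1$ and $F$ has transcendence degree at most $k'-1$ over $\RR(t,\varphi)$. Decreasing $k$ only strengthens the claims, so assume $k'=k$. For the third claim take $k=1$ and $\mu_1(t)=t$.

The $km$ functions $\mu_l(t_{ij}(x))$ are $\QQ$-independent modulo constants. To see this, suppose that $\sum_{ij}\nu_{ij}(t_{ij})$ is constant, where each $\nu_{ij}$ is a rational combination of the $\mu_l$. Differentiating in $U_{i1}$ and $V_{j2}$ gives $\nu_{ij}''(t_{ij})V_{j1}U_{i2}=0$, so $\nu_{ij}''=0$. Differentiating in $U_{i1}$ and $V_{j1}$ then gives $\nu_{ij}'=0$. Hence all the coefficients of $\nu_{ij}$ vanish.

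Let $\Lambda_\varphi$ be the $\QQ$-span of these $km$ functions modulo constants. Let $\cK_\varphi$ be the field generated over $\RR(x)$ by the $m$ copies of $F$ obtained by substituting $t=t_{ij}$. By Lemma~\ref{lem:ax}, $\td\cK_\varphi\ge km$. On the other hand, $\cK_\varphi$ has transcendence degree at most $(k-1)m$ over $\RR(x,\mb W^+)$. So the $m$ entries of $\mb W^+$ are algebraically independent. By Step 2 they are polynomials in at most $2S$ functions, which gives
\begin{equation}\label{eq:half}
S\ge m/2 .
\end{equation}

\medskip\noindent\textbf{Step 4: The worker and the model share many exponents.}
Apply Lemma~\ref{lem:ax} to a basis of $\Lambda+\Lambda_\varphi$ chosen from the $\bar y_s$ and the $\mu_l(t_{ij})$. Together with \eqref{eq:inK} and \eqref{eq:tdK}, this gives
\[
\dim(\Lambda+\Lambda_\varphi)\le\td(\cK\cK_\varphi)\le\td\cK+(k-1)m\le Q+\dim\Lambda+(k-1)m .
\]
Since $\dim\Lambda_\varphi=km$, we obtain
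\begin{equation}\label{eq:p}
p:=\dim(\Lambda\cap\Lambda_\varphi)\ge m-Q .
\end{equation}
The number of exponential gates is at least $\dim\Lambda\ge p$. With \eqref{eq:half}, this proves the first claim.

\medskip\noindent\textbf{Step 5: From shared exponents to a multiplication algorithm.}
Each element of $\Lambda\cap\Lambda_\varphi$ gives an identity
\begin{equation}\label{eq:shared}
g(E(x))=\sum_{ij}\nu_{ij}(t_{ij}(x))+\text{const},
\end{equation}
where $g$ is a linear combination of the $y_s$ and each $\nu_{ij}$ is a linear combination of the $\mu_l$. Real linear combinations of such identities have the same form. Fix a point $x_0=(\mb U_0,\mb V_0)$ of the ball and put $\mb z_0=E(x_0)$. Associate with \eqref{eq:shared} the matrix $\mb B$ with entries $B_{ij}=\nu'_{ij}(t_{ij}(x_0))$.

Expand the program at $\mb z_0$. For a product step, let $\pi_s$ be the product of the linear Taylor parts of $\ell_s$ and $\tilde\ell_s$. For a gate, let $\pi_s$ be the square of the linear part of $\ell_s$. By induction on $s$, the quadratic parts of $w_s$ and $y_s$ lie in the span of $\pi_1,\dots,\pi_s$.

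Suppose that $\nabla g(\mb z_0)=0$. Then the second derivatives of $E$ do not enter the quadratic part of $g\circ E$ at $x_0$. That part therefore lies in the span of the $S$ products $\pi_s\circ E'(x_0)$. In the increment $(\mb X,\mb Y)$, the quadratic part of the right side of \eqref{eq:shared} is
\[
\langle\mb B,\mb X\mb Y^\top\rangle+\frac12\sum_{ij}\nu_{ij}''(t_{ij}(x_0))\,\big(\mb X\mb V_0^\top+\mb U_0\mb Y^\top\big)_{ij}^2 .
\]
The $m$ squares in this expression are the same for every identity. Let $\cB$ be the space of the matrices $\mb B$ associated with identities that satisfy $\nabla g(\mb z_0)=0$. Using \eqref{eq:half}, we have shown that
\begin{equation}\label{eq:LB}
L(\cB)\le S+m\le3S,\qquad\text{and}\qquad L(\cB)\le S\ \text{ if }k=1\text{ and }\mu_1(t)=t .
\end{equation}

We now bound $\dim\cB$. Order the cells $(i,j)$. The \emph{leading cell} of a nonzero element of $\Lambda_\varphi$ is the first cell whose $\nu_{ij}$ is nonconstant. Requiring one more $\nu_{ij}$ to be constant lowers the dimension of a subspace by at most $k$. Hence $\Lambda\cap\Lambda_\varphi$ contains at least $p/k$ elements with distinct leading cells. Choose $x_0$ so that each of them has $\nu'_{ij}(t_{ij}(x_0))\ne0$ at its leading cell. This excludes only the zeros of finitely many nonzero analytic functions. The associated matrices are then in echelon form, so they are linearly independent. The condition $\nabla g(\mb z_0)=0$ imposes at most $Q$ linear constraints on their combinations. By \eqref{eq:p},
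\[
\dim\cB\ge\frac pk-Q\ge\frac{m-(k+1)Q}{k}.
\]
Lemma~\ref{lem:span} and \eqref{eq:LB} give the second claim.

\medskip\noindent\textbf{Step 6: The sharp threshold.}
The argument above subtracts $Q$ twice, once in Step 4 and once in Step 5. For the third claim we show that the two losses add up to at most $Q$.

Here $e^t$ is algebraic over $\RR(t,\varphi)$, so \eqref{eq:inK} gives $e^{t_{ij}}\in\cK$. By Lemma~\ref{lem:ax},
\[
\td\cK\ge\dim(\Lambda+\Lambda_\varphi)=\dim\Lambda+m-p .
\]
The derivations $\partial:\cK\to\cM$ that vanish on $\RR(x)$ form a vector space of dimension $\td\cK$ over $\cM$. Let $\mathcal D$ be the subspace defined by $\partial e^{\bar y_s}=e^{\bar y_s}\partial\bar y_s$ for every exponential gate. The expression $e^{-y}\partial e^y-\partial y$ is $\QQ$-linear in $y$ and vanishes on constants, so these are at most $\dim\Lambda$ independent conditions. Hence $\dim\mathcal D\ge m-p$.

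Every $\partial\in\mathcal D$ obeys the chain rule at every gate. This is trivial if $\bar\ell_s$ is constant. For an algebraic gate it follows because derivations extend uniquely to algebraic extensions. For an exponential gate, the two derivations
\[
f\mapsto\partial\big(f(\bar\ell_s)\big)\qquad\text{and}\qquad f\mapsto(f'/\lambda_s')(\bar\ell_s)\,\partial\bar y_s
\]
agree on $\RR(\lambda_s,e^{\lambda_s})$. By the same uniqueness, they also agree at $f=t$ and $f=\psi_s$. This gives $\partial\bar y_s=\lambda_s'(\bar\ell_s)\,\partial\bar\ell_s$ and $\partial\bar w_s=\psi_s'(\bar\ell_s)\,\partial\bar\ell_s$. By induction along the program,
\begin{equation}\label{eq:chain}
\partial\bar w_s=(\nabla w_s)(E)\cdot\partial E,\qquad \partial\bar y_s=(\nabla y_s)(E)\cdot\partial E ,
\end{equation}
where $\partial E\in\cM^Q$ is obtained by applying $\partial$ to each coordinate of $E$. If $\partial E=0$, then $\partial$ vanishes on $\RR(x,E,\bar w_1,\dots,\bar w_S)$, and hence on $\cK$. So the map $\partial\mapsto\partial E$ is injective on $\mathcal D$.

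A basis of $\Lambda\cap\Lambda_\varphi$ gives identities
\[
g_l(E(x))=\langle\mb B_l,\mb U\mb V^\top\rangle+\text{const},\qquad l=1,\dots,p,
\]
with linearly independent rational matrices $\mb B_l$. The right sides lie in $\RR(x)$, so \eqref{eq:chain} gives $(\nabla g_l)(E)\cdot\partial E=0$ for every $\partial\in\mathcal D$. The $p\times Q$ matrix with rows $(\nabla g_l)(E)$ therefore has rank at most $Q-(m-p)$ over $\cM$. Its entries are analytic, so the same bound holds at $x_0$. Its left kernel at $x_0$ has dimension at least $p-(Q-m+p)=m-Q$, and thus $\dim\cB\ge m-Q$. Lemma~\ref{lem:span} and the second part of \eqref{eq:LB} give the third claim. \qed

\end{document}
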